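# First-Choice Maximality with Both Ex-ante Efficiency and Fairness, and the Limits of Strategyproofness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lotteries that assign $m$ indivisible items to $n$ agents with ordinal preferences. Guo et al. (IJCAI 2023) gave two mechanisms for strict preferences whose outcomes are first-choice maximal (FCM), Pareto-efficient (PE) and envy-free up to one item (EF1). One is weakly envy-free ex-ante, and the other is sd-efficient. We obtain all five guarantees with one polynomial-time mechanism, even when preferences have ties. It also bounds ex-ante envy, and for strict preferences this bound is the best that FCM permits in the worst case.

For strict preferences and every $\varepsilon\in(0,1)$, a variant is lexicographically strategyproof, and hence weakly strategyproof. It keeps FCM, EF1 and weak envy-freeness exactly, and its outcome is PE with probability at least $1-\varepsilon$. Probability $1$ is impossible, even without the neutrality assumption used in earlier work. Finally, for strict preferences, we determine which combinations of the seven properties compared by Guo et al. can always be guaranteed when FCM is among them.

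## 1 Introduction

How much must be given up in order to hand a favorite item to as many agents as possible? This goal, *first-choice maximality* (FCM), is a common measure of success in school choice and similar markets [Dur et al., 2018]. It competes with other goals. A realized assignment should be *Pareto-efficient* (PE) and *envy-free up to one item* (EF1). The lottery that produces it should be efficient and fair before it is drawn, and agents should have no clear reason to lie.

With ordinal preferences, the ex-ante goals are expressed through stochastic dominance (sd) [Bogomolnaia and Moulin, 2001]. This gives *sd-efficiency* (sd-E), *sd-envy-freeness* (sd-EF), its weak form (sd-WEF), and *sd-weak-strategyproofness* (sd-WSP).

For agents who may receive several items, Guo et al. [2023a] designed two mechanisms that are ex-post FCM, PE and EF1. Their generalized eager Boston mechanism (GEBM) is sd-WEF but not sd-E. Their generalized probabilistic Boston mechanism (GPBM) is sd-E but not sd-WEF. Both need strict preferences, and neither is sd-WSP. We therefore ask: *does FCM force a choice between ex-ante efficiency and ex-ante fairness, and what does it cost to add incentives?*

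| Mechanism | FCM | PE | sd-E | EF1 | sd-WEF | sd-EF | sd-WSP |
|---|---|---|---|---|---|---|---|
| PS-Lottery | N | Y | Y | Y | Y | Y | N |
| GEBM | Y | Y | N | Y | Y | N | N |
| GPBM | Y | Y | Y | Y | N | N | N |
| **REM** (Theorem 1) | Y | Y | Y | Y | Y | N | if $m\le n$ |
| **REM**$_\varepsilon$ (Theorem 2) | Y | prob. $\ge1-\varepsilon$ | N | Y | Y | N | Y |

*Table 1: Guarantees under strict preferences. The first three rows are from Guo et al. [2023a]. The five Y entries of REM also hold with ties.*

**Our contributions.**

- The *reserved eating mechanism* (REM) has the guarantees of both GEBM and GPBM, for arbitrary weak orders (Theorem 1). It gives each agent $j$ a reserve $\lambda_j$ of first choices, and $j$'s ex-ante envy toward $k$ is at most $\max(\lambda_k-\lambda_j,0)$. For strict preferences, this bound is tight for every pattern of first choices (Proposition 1).
- For strict preferences, an arbitrarily small perturbation of REM is lexicographically strategyproof, with no loss of FCM, EF1 or sd-WEF (Theorem 2). We know of no earlier mechanism that allocates all items and is both ex-post EF1 and sd-WSP for arbitrary $n$ and $m$, even without FCM.
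- We remove neutrality from the impossibility result of Guo et al. (Proposition 2). For strict preferences, we then settle every combination of columns of Table 1 that includes FCM (Theorem 3).

**Related work and discussions.** For $m=n$, unit demands and strict preferences, Guo et al. [2023b] give two FCM and sd-WEF mechanisms. One is sd-WSP but not sd-E. The other, which they note resembles a rule of Harless, is sd-E but not sd-WSP. REM has all four properties in that setting (Corollary 1).

Without FCM, Freeman et al. [2020] combined sd-EF with ex-post EF1, and the PS-Lottery of Aziz [2020] added sd-E. Kavitha et al. [2025] pursue stronger ex-post fairness. Under truthfulness in expectation, which is stronger than our incentive notion, Bu and Tao [2024] obtain ex-post EF1 for two agents and relaxations of EF1 for more agents. Ma et al. [2026] obtain a constant fraction of the maximin share. These works do not address FCM.

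Our constructions use several known ideas.

- The reserves follow the egalitarian solution of Bogomolnaia and Moulin [2004]. Ties are handled by the bottleneck method of Katta and Sethuraman [2006], and rounding uses the unit-time slots of Aziz [2020].
- For strict preferences, the shares of REM are those of the vigilant eating rule [Aziz and Brandl, 2022] constrained by FCM. Under general constraints that rule is only constrained efficient and need not be sd-WEF.
- Our perturbation allocates two blocks of items in opposite agent orders, as double round robin does [Aziz et al., 2022; Bei et al., 2022]. Enforcing incentives by occasionally running a mechanism that punishes lies is an idea found in Nissim et al. [2012]. Our task is to make the punishment respect FCM, EF1 and sd-WEF.

Lexicographic strategyproofness is studied by Schulman and Vazirani [2015] and Mennle and Seuken [2021].

## 2 Preliminaries

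Let $N=\{1,\dots,n\}$, $n\ge2$, be the agents and $M$ a set of $m$ items. Agent $j$ has a weak order $\succsim_j$ on $M$, whose best indifference class $T_j$ contains her *first choices*. Her *upper contour sets* are the sets $\{o':o'\succsim_j o\}$. A profile is *strict* if it has no ties. We write $t^+=\max(t,0)$.

**Allocations, Assignments, and Mechanisms.** A *random assignment* is a nonnegative $n\times m$ matrix $P$ whose columns sum to $1$. Its row $P(j)$ is $j$'s allocation, and $P(j,S)=\sum_{o\in S}P(j,o)$. An *assignment* $A$ is such a matrix with entries in $\{0,1\}$, and we identify $A(j)$ with a set. A *mechanism* maps each profile to a lottery over assignments. Ex-ante properties refer to the expected matrix. A property holds *ex-post* if every assignment in the support of the lottery has it.

### 2.1 Desirable Properties

Write $p\succeq^{sd}_j q$ if $p(U)\ge q(U)$ for all upper contour sets $U$ of $j$. Write $p\succeq_j^{lex}q$ if equality holds for all these sets, or if $p(U)>q(U)$ for the smallest one on which they differ. Weak and strict sd-dominance imply weak and strict lexicographic dominance, respectively.

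An assignment $A$ is:

1. **FCM** if it maximizes the number of agents $j$ with $A(j)\cap T_j\ne\emptyset$;
2. **PE** if no assignment is lexicographically at least as good for all agents and better for one;
3. **EF1** if $|A(k)\cap U|\le|A(j)\cap U|+1$ for all $j,k$ and all upper contour sets $U$ of $j$.

The last condition says that $A(j)$ sd-dominates $A(k)$ once one of $j$'s best items in $A(k)$ is removed. For strict profiles, FCM says that every item ranked first by somebody goes to such an agent.

A random assignment $P$ is:

1. **sd-E** if no random assignment is at least as good for all agents and better for one, in the sd sense;
2. **sd-EF** if $P(j)\succeq_j^{sd}P(k)$ for all $j,k$;
3. **lex-EF** if $P(j)\succeq_j^{lex}P(k)$ for all $j,k$;
4. **sd-WEF** if there are no $j,k$ such that $P(k)$ strictly sd-dominates $P(j)$ for $j$.

We consider incentives only on strict profiles. A mechanism is **lex-SP** if an agent's truthful allocation is always lexicographically at least as good as any she can get by misreporting. It is **sd-WSP** if no misreport gives her a strictly sd-dominating allocation. Thus lex-EF implies sd-WEF, and lex-SP implies sd-WSP.

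### 2.2 Two Tools from Matching Theory

Suppose each agent $j$ demands an amount $d_j\ge0$ from a nonempty set $D_j$ of items. Put $d(S)=\sum_{j\in S}d_j$ and $D(S)=\bigcup_{j\in S}D_j$. By the fractional form of Hall's theorem, the demands are *feasible* if and only if $d(S)\le|D(S)|$ for all $S\subseteq N$. A set is *tight* if equality holds. For feasible demands, unions of tight sets are tight, because $|D(\cdot)|$ is submodular.

We also use the following form of the Birkhoff–von Neumann theorem.

**Lemma 1.** *A nonnegative matrix with row and column sums at most $1$ is a convex combination of matchings between rows and columns, computable in polynomial time. Every matching of positive weight uses only positive entries and covers each row and column whose sum is $1$.*

## 3 Reserved Eating Mechanism

REM first reserves shares of first choices. It then lets a common clock run, and an agent receives more than her reserve only after the clock has passed it.

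To define the reserves, let every agent $j$ demand $\lambda_j$ from $T_j$, and raise all these demands from $0$ at equal speed. Freeze $\lambda_j$ as soon as $j$ belongs to a tight set or $\lambda_j=1$.

**Lemma 2.** *The final reserves are feasible and lie in $(0,1]$. For each $\alpha<1$, the set $S_\alpha=\{j:\lambda_j\le\alpha\}$ satisfies $\lambda(S_\alpha)=|T(S_\alpha)|$.*

**Algorithm 1: Reserved Eating Mechanism (REM)**

1. Compute $\lambda$. Declare all items *open*. Set $P\gets0$, $\tau\gets0$, and $x_j\gets0$ for all $j$.
2. While some item is open:
   - (a) Let $D_j$ be the set of $j$'s best open items, and let $d_j(\theta)=\max(\theta,\lambda_j)-x_j$.
   - (b) Raise $\tau$ to the largest $\theta\ge\tau$ at which these demands are feasible.
   - (c) Let $S$ be the largest tight set at $\tau$, and let $C=D(S)$. Divide $C$ so that each $j\in S$ gets $d_j(\tau)$ from $D_j$, and add these shares to $P$.
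   - (d) Set $x_j\gets\max(\tau,\lambda_j)$ for $j\in S$, and *close* the items of $C$.
3. Lay each agent $j$'s shares along the interval $(0,x_j]$ in order of receipt. Her *slot* $c$ consists of the shares in $(c-1,c]$.
4. Apply Lemma 1 to the matrix of slots and items, and draw a matching. Give each agent the items matched to her slots.

Here $x_j$ is the total amount that $j$ has received so far. For a set $U$ of items, let $\tau_U$ be the value of $\tau$ in the iteration that closes the last item of $U$.

**Lemma 3.** *REM is well defined, runs in polynomial time, and has expected matrix $P$. For all agents $j,k$ and every upper contour set $U$ of $j$:*

1. *$j$'s shares of $U$ fill exactly the interval $(0,\max(\tau_U,\lambda_j)]$;*
2. *$k$'s shares of $U$ lie within $(0,\max(\tau_U,\lambda_k)]$;*
3. *if $P(j,o)>0$, then $o\in D_j\subseteq C$ in the iteration that closes $o$.*

For a strict profile, REM has a simple description. Let $F$ be the set of items ranked first by somebody, and let $H=M\setminus F$. If $n_j$ agents, including $j$, have $j$'s first choice, then $\lambda_j=1/n_j$. The first iteration closes exactly $F$. Afterward $d_j(\theta)=(\theta-x_j)^+$, so $P$ results from the following **eating process**. At unit speed, agent $j$ eats her first choice during $[0,\lambda_j)$, and thereafter eats her best unexhausted item of $H$ for as long as one exists.

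**Example 1.** Consider the following preferences and the resulting matrix.

| Agent | Preference | $\lambda_j$ | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|---|---|
| 1 | $a\succ b\succ c\succ d$ | 1/2 | 1/2 | 0 | 3/4 | 1/12 |
| 2 | $a\succ b\succ d\succ c$ | 1/2 | 1/2 | 0 | 0 | 5/6 |
| 3 | $b\succ c\succ d\succ a$ | 1 | 0 | 1 | 1/4 | 1/12 |

At time $1/2$, agents 1 and 2 skip the reserved item $b$ and start on $c$ and $d$. Agent 3 joins agent 1 at time $1$. Item $c$ runs out at time $5/4$, and all three agents then finish $d$. □

**Theorem 1.** *For every profile of weak orders, REM satisfies ex-post FCM, ex-post PE, ex-post EF1, sd-E and lex-EF, and hence sd-WEF. Moreover, for all $j,k$ and every upper contour set $U$ of $j$,*
$$P(k,U)-P(j,U)\le(\lambda_k-\lambda_j)^+.\tag{1}$$

*Proof.* **FCM:** Let $N_0=\{j:\lambda_j<1\}$. In any assignment, the number of agents who get a first choice is at most $|T(N_0)|+|N\setminus N_0|$. By Lemma 2, this equals $\lambda(N)$.

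By Lemma 3(1) with $U=T_j$, the first slot of $j$ is matched into $T_j$ with probability at least $\lambda_j$. The expected number of agents with a first choice is therefore at least $\lambda(N)$. Hence every assignment in the support attains the upper bound.

**EF1:** Let $U$ be an upper contour set of $j$. Her first $\lfloor\tau_U\rfloor$ slots are full and contain only shares of $U$, so $|A(j)\cap U|\ge\lfloor\tau_U\rfloor$. By Lemma 3(2) and $\lambda_k\le1$,
$$|A(k)\cap U|\le\lceil\max(\tau_U,\lambda_k)\rceil\le\lfloor\tau_U\rfloor+1.$$

**Envy bound:** By Lemma 3, the left side of (1) is at most $\max(\tau_U,\lambda_k)-\max(\tau_U,\lambda_j)\le(\lambda_k-\lambda_j)^+$.

**lex-EF:** If $\lambda_j\ge\lambda_k$, then (1) gives $P(j)\succeq^{sd}_jP(k)$. Otherwise put $\alpha=\lambda_j<1$. Each $i\in S_\alpha$ receives at least $\lambda_i$ from $T_i$. By Lemma 2, these agents exhaust $T(S_\alpha)\supseteq T_j$. Since $k\notin S_\alpha$, we get $P(k,T_j)=0<P(j,T_j)$.

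**sd-E and PE:** Let $X$ be $P$ or an assignment in the support. In either case, Lemma 3(3) applies to every positive entry of $X$. We show that no random assignment $Q$ is lexicographically at least as good as $X$ for all agents and better for one. This gives both properties.

Suppose otherwise, and choose $Q$ to differ from $X$ in as few columns as possible. Among these columns, let $Z$ consist of those closed in the earliest iteration.

Consider an agent $j$ with $Q(j,o)<X(j,o)$ for some $o\in Z$, and let $I$ be her indifference class containing $o$. By Lemma 3(3):

- all items she strictly prefers to $o$ were closed earlier, so $Q$ and $X$ agree on them;
- all items of $I$ were closed no later than $o$, so $Q$ and $X$ agree on $I\setminus Z$;
- $X(j,Z\setminus I)=0$.

Since $Q(j)\succeq_j^{lex}X(j)$, we obtain $Q(j,Z\cap I)\ge X(j,Z\cap I)$. Thus $Q(j,Z)\ge X(j,Z)$, with equality only if $Q$ and $X$ give $j$ the same amount of each of her classes within $Z$. The same conclusion is immediate for an agent who loses no share in $Z$.

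Columns sum to $1$, so equality holds for every agent. Replacing the columns $Z$ of $Q$ by those of $X$ therefore changes nobody's total in any class. This contradicts the choice of $Q$. ∎

**Remark 1.** For strict profiles, (1) gives exact sd-envy-freeness between any two agents whose first choices are equally popular, and in particular between agents with the same first choice. GPBM can violate even sd-WEF between such agents [Guo et al., 2023a].

## 4 Perturbed Reserved Eating Mechanism

All profiles in this section are strict. Like the probabilistic serial mechanism with several items per agent [Kojima, 2009], REM can be manipulated by postponing an item that nobody else is about to eat. The next lemma shows that this is the only danger when the first choice is reported truthfully.

For a fixed misreport of agent $j$, let $\Delta^f$ be her truthful allocation under mechanism $f$ minus her allocation after misreporting.

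**Lemma 4.** *Suppose $j$ reports $\succ_j'$, with the same first choice as $\succ_j$, and the two eating processes differ. Let $\tau\ge\lambda_j$ be the first time they differ. At that time, let $j$ eat $y$ if truthful and $z$ otherwise. Then:*

1. *$y\succ_jz$ and $z\succ'_jy$;*
2. *$\Delta^{\rm REM}(o)=0$ for all $o\succ_jy$, and $\Delta^{\rm REM}(y)\ge0$;*
3. *if $\Delta^{\rm REM}(y)=0$, then in the truthful process $j$ eats all of $y$, during $[\tau,\tau+1)$.*

**Corollary 1.** *For strict profiles with $m\le n$, REM is lex-SP.*

*Proof.* By Lemma 3(1), agent $k$ receives $\max(\tau_M,\lambda_k)$ in total. Hence $\tau_M\le m/n\le1$, and nobody receives more than one unit. As $j$ receives $\lambda_j>0$ of her first choice, she cannot also receive all of $y\in H$. Lemma 4 therefore rules out gains from misreports that keep the first choice.

Suppose instead that $j$ moves her first choice $t$ down. If another agent ranks $t$ first, $j$'s share of $t$ drops to $0$. Otherwise it drops from $1$ to less than $1$, since she now gets a positive share of another item. ∎

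For larger $m$, we make postponement risky by occasionally running the mechanism below. To *pick* means to take one's best remaining item, if there is one.

**Algorithm 2: Paired Round Robin (PRR)**

1. Independently give each item of $F$ to a uniformly random agent among those who rank it first.
2. The agents without an item pick once each, in uniformly random order. Let $L$ be the set of items left, and stop if it is empty.
3. Independently draw a uniform ordering $\sigma_1,\dots,\sigma_n$ of $N$, and a set $B$ uniform among the subsets of $L$ of size one or two. Agent $\sigma_n$ picks from $B$, and $\sigma_{n-1}$ takes whatever remains of $B$.
4. The agents pick from $L\setminus B$ in the cyclic order $\sigma_1,\dots,\sigma_n,\sigma_1,\dots$ until it is empty.

The mechanism **REM**$_\varepsilon$ runs PRR with probability $\varepsilon$, and REM otherwise.

**Example 2.** Let $a\succ_1b\succ_1c$ and $c\succ_2a\succ_2b$. REM gives agent 2 all of $c$ and half of $b$. By reporting $a\succ c\succ b$, she gets all of $c$ and half of $a$. Under PRR, the same lie costs her $c$ with probability $1/4$, so it is lexicographically harmful under REM$_\varepsilon$. □

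Say that a vector $v\in\mathbb R^M$ has *lead* $o$ for $j$ if $v(o)>0$ and $v(o')=0$ for all $o'\succ_jo$. Call $v$ *$j$-nonnegative* if it is zero or has a lead. Then $p\succeq_j^{lex}q$ exactly when $p-q$ is $j$-nonnegative. A combination of $j$-nonnegative vectors with positive coefficients is $j$-nonnegative. If any of them is nonzero, its lead is the best of their leads.

Let $h_L(j)$ be $j$'s expected allocation from steps 3 and 4, given $L$.

**Lemma 5.** *For every $L$ and all agents $j,k$:*

1. *steps 3 and 4 always produce an EF1 assignment of $L$;*
2. *$h_L(j,o)<1$ for every item $o$;*
3. *if a misreport of $j$ agrees with $\succ_j$ on $L$, it does not change $h_L(j)$. Otherwise the truthful $h_L(j)$ minus the misreported one has as its lead the item of $\succ_j$ at the first position where the two orders on $L$ differ;*
4. *$h_L(j)-h_L(k)$ is $j$-nonnegative.*

**Theorem 2.** *For strict profiles and every $\varepsilon\in(0,1)$, REM$_\varepsilon$ satisfies ex-post FCM, ex-post EF1, lex-EF and lex-SP. In addition:*

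- *its outcome is PE with probability at least $1-\varepsilon$, and is always PE after at most two items are deleted from the instance;*
- *its expected matrix is entrywise within $\varepsilon$ of the sd-efficient matrix of REM, and satisfies (1) with $\varepsilon$ added to the right side.*

*Proof.* Let $\omega$ denote the random choices in steps 1 and 2 of PRR.

**FCM and EF1:** REM has both properties, and step 1 makes PRR FCM. If $L=\emptyset$, nobody gets two items, so EF1 holds.

Otherwise every agent $j$ gets exactly one item in steps 1 and 2, and prefers it to all of $L$. Let $U$ be an upper contour set of $j$. If $U$ contains that item, then $k$ gains nothing on $j$ within $U$ in steps 1 and 2, and Lemma 5(1) applies. If it does not, then $U\cap L=\emptyset$, so $|A(k)\cap U|\le1$.

**Efficiency and the envy bound:** REM is run with probability $1-\varepsilon$, and EF1 bounds the left side of (1) by $1$ for PRR. This gives all the claims involving $\varepsilon$.

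After $B$ is deleted, an outcome of PRR arises from a sequence of picks. Such an assignment is PE. Indeed, in any other assignment, the original owner of the earliest picked item that changes hands is lexicographically worse off.

**lex-EF:** By Theorem 1, it suffices to treat PRR. If $j$ and $k$ have different first choices, then $j$ has a positive share of hers and $k$ has none of it.

Otherwise, let $\omega^*$ be $\omega$ with the roles of $j$ and $k$ exchanged. The two are equally likely, so it suffices to show that
$$v=\mathbb E[A(j)-A(k)\mid\omega]+\mathbb E[A(j)-A(k)\mid\omega^*]$$
is $j$-nonnegative. Items of $F$, and items picked at the same turn of step 2 in both runs, contribute zero to $v$.

If all turns of step 2 agree, then $v=2(h_L(j)-h_L(k))$, and Lemma 5(4) applies. If not, the first differing turn belongs to $j$ in one run, say $\omega$, and to $k$ in the other. Let $o$ be $j$'s pick. Every item she prefers to $o$ was allocated earlier and contributes zero. Under $\omega$, agent $j$ gets $o$ surely. Under $\omega^*$, agent $k$ picks something else, so she gets $o$ with probability less than $1$ by Lemma 5(2). Hence $v$ has lead $o$.

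**lex-SP:** First suppose that $j$ moves her first choice $t$ down. If another agent ranks $t$ first, $j$'s share of $t$ falls from $\lambda_j$ to $0$. Otherwise her truthful share is $1$. After the lie, she wins her reported first choice in PRR with positive probability. She then has no turn in step 2, and by Lemma 5(2) she may miss $t$. In both cases the lie is lexicographically harmful.

Now suppose that the first choice is unchanged, so $\omega$ has the same distribution under both reports. Let $\Delta^\omega$ be the difference of $j$'s two PRR allocations conditional on $\omega$. There are two possibilities.

- (a) The lie changes her pick in step 2. Let $o$ be her truthful pick. Every better item has already gone to another agent, and after lying she gets $o$ with probability less than $1$. So $\Delta^\omega$ has lead $o$.
- (b) The lie does not affect steps 1 and 2. Then $L$ is the same under both reports, and Lemma 5(3) describes $\Delta^\omega$.

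Thus every $\Delta^\omega$, and hence $\Delta^{\rm PRR}$, is $j$-nonnegative. We are done if $\Delta^{\rm REM}$ is $j$-nonnegative too. By Lemma 4, the remaining case is that $\Delta^{\rm REM}$ vanishes on $y$ and all better items, and that the truthful $j$ eats all of $y$ from time $\tau$ on. We now find an $\omega$ of positive probability for which $\Delta^\omega$ has lead $y$ or better. Then $(1-\varepsilon)\Delta^{\rm REM}+\varepsilon\Delta^{\rm PRR}$ has a lead as well, which finishes the proof.

Put $s=\min(\tau,1)$. Let $X(k,o)$ be the amount of $o$ that $k$ eats before time $\max(s,\lambda_k)$ in the truthful process. Let $E$ consist of $F$ and the items of $H$ exhausted by time $s$. The rows of $X$ sum to at most $1$, and its columns in $E$ sum to $1$. Decompose $X$ by Lemma 1, and consider any matching $\mu$ of positive weight. It covers $E$, and its restriction to $F$ is a possible result of step 1.

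List the agents matched into $H$ by increasing exhaustion time of their items. We claim that, after this result of step 1, each of them picks her $\mu$-item if step 2 follows the list. Suppose $k$ is matched to $o\in H$. She was eating $o$ at some time before $s$. So every item she prefers to $o$ is in $F$, or is in $E\setminus F$ and was exhausted strictly before $o$. By induction along the list, all these items are gone at her turn, while $o$ is still there. This proves the claim.

*Case 1: $\tau<1$.* Row $j$ of $X$ sums to $\tau$, so we can choose $\mu$ to leave $j$ unmatched. Let step 2 follow the list through the agents matched into $E\setminus F$, who form an initial part of it, and then call $j$. She faces exactly the items of $H$ that are unexhausted at time $\tau$. She therefore picks $y$ if truthful and $z$ otherwise. By (a), the lead is $y$.

*Case 2: $\tau\ge1$.* Every row of $X$ sums to $1$. Column $y$ is zero, and column $z$ sums to less than $1$. Choose $\mu$ to leave $z$ unmatched, and let step 2 follow the whole list. Under truthful reporting, $y,z\in L$. In situation (a), the lead is $j$'s truthful pick, which she prefers to $y$. In situation (b), $y\succ_jz$ and $z\succ'_jy$, so $y$ is not in the common prefix of the two orders on $L$. By Lemma 5(3), the lead is $y$ or better. ∎

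**Remark 2.** For $n\ge3$ and $m\ge2$, no FCM mechanism makes the truthful allocation sd-dominate every misreported one. If all agents rank $a$ first and $b$ second, one of them gets at most $2/n$ of $\{a,b\}$. She can obtain $b$ surely by ranking it first.

## 5 Impossibility Results

Profiles in this section are strict. We first show that FCM alone forces the envy allowed by (1).

**Proposition 1.** *Fix all first choices. Suppose $a$ and $b$ are ranked first by $n_a$ and $n_b$ agents, where $n_a>n_b\ge1$. For some profile with these first choices, every ex-post FCM lottery has agents $j$ and $k$ with first choices $a$ and $b$, and an upper contour set $U$ of $j$, such that*
$$P(k,U)-P(j,U)\ge 1/n_b-1/n_a=\lambda_k-\lambda_j.$$
*In particular, FCM and sd-EF are incompatible when $n\ge3$ and $m\ge2$.*

*Proof.* Let everyone who ranks $a$ first rank $b$ second, and take $U=\{a,b\}$. Under FCM, each of the two groups receives exactly one unit of $U$. Choose $j$ with the smallest share in the first group, and $k$ with the largest share in the second. ∎

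The next result shows that Theorem 2 needs $\varepsilon>0$. Guo et al. [2023a] proved it for neutral mechanisms, using two agents. We reuse their manipulation and apply it to both agents, which makes neutrality unnecessary.

**Proposition 2.** *For every $n\ge2$ and $m=2n$, no sd-WSP mechanism is ex-post FCM, EF1 and PE. The same holds with sd-E in place of ex-post PE.*

*Proof.* Under either efficiency assumption, no assignment in the support admits an sd-improvement. Agents 1 and 2 will always rank $a,b,c,d$ above all other items. Split the other items into pairs, one for each agent $i\ge3$, who ranks her own pair highest.

By EF1, everybody gets two items. Each $i\ge3$ must get her own pair. Otherwise we could give all these agents their pairs, and use the released items among $a,b,c,d$ to replace the items taken from agents 1 and 2. This would be an sd-improvement.

Let $R$ be the profile with $a\succ_1b\succ_1c\succ_1d$ and $a\succ_2b\succ_2d\succ_2c$. By EF1, agents 1 and 2 each get one of $a,b$. By efficiency, agent 1 gets $c$ and agent 2 gets $d$. Let $p$ be the probability that agent 2 gets $a$.

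Suppose agent 2's true order is $d\succ a\succ b\succ c$, with the others as in $R$. By FCM, she gets $d$ and one of $b,c$. Reporting as in $R$ gives her $d$ and one of $a,b$, which is strictly sd-better if $p>0$. Hence $p=0$.

Suppose instead that agent 1's true order is $c\succ a\succ b\succ d$, with the others as in $R$. By FCM, she gets $c$ but not $a$. Reporting as in $R$ gives her $\{c,a\}$ surely, which contradicts sd-WSP. ∎

These two propositions are the only obstacles among the properties of Table 1.

**Theorem 3.** *Let $\Sigma$ be a set of properties from Table 1 that contains FCM. Some mechanism satisfies $\Sigma$ on all strict profiles, for all $n$ and $m$, if and only if $\Sigma$ is contained in one of the following sets:*

1. *{FCM, PE, sd-E, EF1, sd-WEF};*
2. *{FCM, EF1, sd-WEF, sd-WSP};*
3. *{FCM, PE, sd-E, sd-WEF, sd-WSP}.*

*Proof.* By Proposition 1, an attainable $\Sigma$ omits sd-EF. By Proposition 2, it also omits sd-WSP, or both PE and sd-E, or EF1. This proves necessity.

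Theorems 1 and 2 attain the first two sets, and Corollary 1 attains the third when $m\le n$. For $m>n$, give each item ranked first by one of the agents $1,\dots,n-1$ to a uniformly random such agent. Give all remaining items to agent $n$.

**FCM and PE:** Agent $n$'s first choice goes to her or to another agent who ranks it first, so FCM holds. Every outcome arises from a sequence of picks, so it is PE.

**sd-E:** A weak sd-improvement must preserve every row sum. Each agent $j<n$ holds only a share of her first choice, so her row cannot change. Then row $n$ cannot change either.

**sd-WEF:** For $j<n$, every other agent has either the same allocation as $j$ or none of $j$'s first choice. Agent $n$ gets at least two items, while the others get at most one.

**sd-WSP:** Agent $n$'s report is ignored. A misreport by any other agent either changes nothing or removes her whole share of her first choice. ∎

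## 6 Conclusion and Future Work

FCM and ex-post EF1 are compatible with sd-efficiency and weak ex-ante envy-freeness at once, even with ties. For strict preferences, adding lexicographic strategyproofness must cost some efficiency, but the probability of an inefficient outcome can be made arbitrarily small.

We do not know whether Theorem 2 extends to ties, or whether its envy bound can hold without the additive $\varepsilon$. Extensions to quotas and matroid constraints are also left open.

## References

- H. Aziz. Simultaneously achieving ex-ante and ex-post fairness. *WINE*, 2020.
- H. Aziz and F. Brandl. The vigilant eating rule: A general approach for probabilistic economic design with constraints. *Games and Economic Behavior*, 135, 2022.
- H. Aziz, I. Caragiannis, A. Igarashi, and T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems*, 36, 2022.
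- X. Bei, A. Igarashi, X. Lu, and W. Suksompong. The price of connectivity in fair division. *SIAM Journal on Discrete Mathematics*, 36, 2022.
- A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory*, 100, 2001.
- A. Bogomolnaia and H. Moulin. Random matching under dichotomous preferences. *Econometrica*, 72, 2004.
- X. Bu and B. Tao. Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness. arXiv:2407.13634, 2024.
- U. Dur, T. Mennle, and S. Seuken. First-choice maximal and first-choice stable school choice mechanisms. *EC*, 2018.
- R. Freeman, N. Shah, and R. Vaish. Best of both worlds: Ex-ante and ex-post fairness in resource allocation. *EC*, 2020.
- X. Guo, S. Sikdar, L. Xia, Y. Cao, and H. Wang. First-choice maximality meets ex-ante and ex-post fairness. *IJCAI*, 2023a. arXiv:2305.04589.
- X. Guo, S. Sikdar, L. Xia, Y. Cao, and H. Wang. Favoring eagerness for remaining items: Designing efficient, fair, and strategyproof mechanisms. *Journal of Artificial Intelligence Research*, 76, 2023b.
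- A.-K. Katta and J. Sethuraman. A solution to the random assignment problem on the full preference domain. *Journal of Economic Theory*, 131, 2006.
- T. Kavitha, S. Panchapakesan, R. Vaish, V. Viswanathan, and J. Yadav. Best-of-both-worlds guarantees with fairer endings. arXiv:2507.16209, 2025.
- F. Kojima. Random assignment of multiple indivisible objects. *Mathematical Social Sciences*, 57, 2009.
- M. Ma, B. Tao, and F. Wang. Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670, 2026.
- T. Mennle and S. Seuken. Partial strategyproofness: Relaxing strategyproofness for the random assignment problem. *Journal of Economic Theory*, 191, 2021.
- K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.
- L. J. Schulman and V. V. Vazirani. Allocation of divisible goods under lexicographic preferences. *FSTTCS*, 2015.

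## Appendix

**Proof of Lemma 2.** No nonempty set is tight at level $0$, so all reserves are positive. When a set becomes tight, all its members are frozen. Hence feasibility is never violated, and tight sets stay tight. For $\alpha<1$, the set $S_\alpha$ is the union of the sets that have become tight by level $\alpha$, so it is tight. ∎

**Proof of Lemma 3.** We show that the demands $d_j(\tau)$ are nonnegative and feasible at the start of every iteration. Initially this is Lemma 2.

Suppose it holds at the start of some iteration. The demands are continuous, nondecreasing and unbounded in $\theta$. So step 2(b) is well defined, and some nonempty set is tight at the new $\tau$. Feasibility and tightness provide the division in step 2(c), which uses all of $C$. Moreover,
$$j\in S\iff D_j\subseteq C,\tag{2}$$
because adding an agent with $D_j\subseteq C$ to $S$ gives another tight set.

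After step 2(d), the members of $S$ have demand zero. By (2), every other agent $j$ has the nonempty set $D_j\setminus C$ as her best open items. For $S'\subseteq N\setminus S$, using the demands before the update,
$$d(S')=d(S'\cup S)-d(S)\le|D(S')\cup C|-|C|=|D(S')\setminus C|.$$
This proves the invariant.

Every iteration closes an item, so there are at most $m$ iterations. Each takes one linear program to find $\tau$ and maximum-flow computations to find $S$ and the division. The new $\tau$ solves a tightness equation in which its coefficient is an integer between $1$ and $n$. A common denominator of the numbers involved therefore grows by a factor of at most $n$ per iteration. The reserves are computed in the same way, in at most $n$ stages. So the running time is polynomial. The slot matrix has row sums at most $1$ and column sums $1$, so step 4 allocates every item and has expectation $P$.

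As long as $U$ has an open item, $D_j\subseteq U$. In the iteration that closes the last item of $U$, we thus have $D_j\subseteq C$. By (2), $x_j$ then becomes $\max(\tau_U,\lambda_j)$, which proves part 1. At that moment $x_k\le\max(\tau_U,\lambda_k)$ for every $k$, and no share of $U$ is given out later. This proves part 2. Part 3 follows from step 2(c). ∎

**Proof of Lemma 4.** The comparison below adapts the weak strategyproofness argument of Bogomolnaia and Moulin [2001].

Both $y$ and $z$ are unexhausted items of $H$ at time $\tau$, which gives part 1. Every item that $j$ prefers to $y$ is in $F$ or is exhausted by time $\tau$, so her shares of it agree in the two processes. She has not eaten $y$ before $\tau$, because $z$ was available and $z\succ'_jy$.

Let $y$ be exhausted at time $e$ in the truthful process and at time $e'$ in the deviating one. The truthful $j$ eats $y$ throughout $[\tau,e)$. If $e'\le e$, she gets strictly less of $y$ after lying, since she begins with $z$. So assume $e'>e$.

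We claim that, throughout $[\tau,e)$, every item of $H\setminus\{y\}$ has no more supply left in the deviating process than in the truthful one. Divide $[\tau,e)$ into finitely many intervals on which nobody changes item in either process. Suppose the claim holds at the start of one of them. Then every item of $H$ available in the deviating process is available in the truthful one. Consequently:

> (∗) An agent $k\ne j$ who eats $o\in H$ in the truthful process also eats $o$ in the deviating process, unless $o$ is exhausted there.

Since the truthful $j$ eats only $y$, (∗) preserves the claim through the interval. By induction, the claim and (∗) hold on all of $[\tau,e)$.

Apply (∗) to $y$. By time $e$, the other agents have eaten at least as much of $y$ in the deviating process as in the truthful one. If one of them eats $y$ in the truthful process, she is eating it just before $e$ in both processes. In the deviating process she continues until $e'>e$, so $j$ gets strictly less. Otherwise the truthful $j$ eats all of $y$, during $[\tau,\tau+1)$, and cannot get more by lying. This proves parts 2 and 3. ∎

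**Proof of Lemma 5.** *Part 1.* Let $U$ be an upper contour set of $j$. Suppose $j$ precedes $k$ in $\sigma$. In step 4, $j$ prefers her $c$-th pick to $k$'s $c$-th pick, so she gets at least as many items of $U$ as $k$. In step 3, $k$ gets at most one item.

Suppose instead that $k$ precedes $j$. In step 4, $j$ prefers her $c$-th pick to $k$'s $(c+1)$-st pick, so she falls behind by at most one item of $U$. In step 3, $k$ gets an item only if $k=\sigma_{n-1}$ and $j=\sigma_n$. In that case $j$ gets the item of $B$ that she prefers.

*Part 2.* For $o\in L$, the event that $B=\{o\}$ and $\sigma_n\ne j$ has positive probability.

*Parts 3 and 4.* Let $\succ'$ be the misreport in part 3, and $\succ_k$ in part 4. If it agrees with $\succ_j$ on $L$, the relevant difference is zero, by symmetry in the case of part 4. Otherwise let $K$ be the longest common prefix of the two orders on $L$. Let $y$ and $z$ be the next items of $\succ_j$ and $\succ'$, respectively.

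Consider two runs of a picking sequence on the same subset of $L$. Suppose each turn either uses the same preference in both runs, or uses $\succ_j$ in one and $\succ'$ in the other. At the first turn where the picks differ, no item of $K$ remains. Hence:

> (∗∗) Each item of $K$ in the subset is taken at the same turn in both runs. If $y$ is in the subset, it is taken at the same turn in both runs, or it is taken at the first differing turn by the agent using $\succ_j$.

We apply (∗∗) separately to $B$ and to $L\setminus B$.

For part 3, fix $(B,\sigma)$ and compare the truthful and deviating runs. Agent $j$ gets the same items of $K$ in both. If she gets $y$ after lying, she also gets it truthfully. When $B=\{y,z\}$ and $\sigma_n=j$, she gets $y$ only when truthful. So the difference has lead $y$.

For part 4, compare $(B,\sigma)$ with the equally likely $(B,\sigma^*)$, where $\sigma^*$ exchanges $j$ and $k$. Over the two runs, $j$ and $k$ get each item of $K$ equally often. The same holds for $y$ if it is taken at the same turn in both. Otherwise $j$ gets $y$ in one run, so $k$ gets it at most once. When $B=\{y,z\}$ and $\{\sigma_{n-1},\sigma_n\}=\{j,k\}$, agent $j$ gets $y$ in both runs. Hence $h_L(j)-h_L(k)$ has lead $y$. ∎
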